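\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pk}{\mathbb{P}_k}
\newcommand{\h}{\mathsf{h}}
\newcommand{\jump}[1]{\llbracket\nabla #1\cdot\mathbf{n}\rrbracket}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title[Instance optimality for a bang-bang optimal control problem]{Higher-order adaptive finite elements for a bang-bang optimal control problem: instance optimality without a structural assumption}
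\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49M25, 65N15, 65N30, 65N50}
\keywords{optimal control problems, bang-bang control, singular arcs, a posteriori analysis, quasi-best approximation, instance optimality}

\begin{abstract}
We study the variational discretization, with Lagrange elements of degree $k\geq2$, of a box-constrained optimal control problem for the Poisson equation without Tikhonov term. The domain is a convex polygon or polyhedron and the data are square integrable. No structural assumption is imposed on the adjoint state, so degenerate switching and singular arcs are allowed. On mildly graded bisection meshes we prove a quasi-best approximation estimate for the state and the adjoint state, and we construct a reliable and locally efficient error estimator. These bounds hold with exponent one, up to oscillation terms that include a boundary contribution of order $h^{5/2}$. For suitable parameters, the resulting adaptive algorithm is instance optimal for the total error, with constants independent of the data and the control bounds. In two dimensions, for smooth data and $k\geq6$, it converges with every rate below $5/2$ in the number of elements, provided that the switching set and a set determined by the data have box dimension at most one. The exponent $5/2$ cannot be improved on bisection meshes if the control jumps across a curved arc.
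\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The aim of this work is to show that an elliptic bang-bang optimal control problem can be solved adaptively on near-best meshes, with a certified error, when nothing is known about the way its solution switches. Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron, let $y_\Omega,f\in L^2(\Omega)$, and let $a<b$. The problem reads
\begin{equation}\label{eq:ocp}
\min_{u\in\mathbb{U}_{ad}}\tfrac12\|y_u-y_\Omega\|_\Omega^2\quad\text{subject to}\quad-\Delta y_u=u+f\text{ in }\Omega,\quad y_u=0\text{ on }\partial\Omega,
\end{equation}
where $\mathbb{U}_{ad}:=\{u\in L^2(\Omega):a\leq u\leq b\text{ a.e.}\}$.

Since the control has no cost, it depends discontinuously on the adjoint state $\bar p$. Deckelnick and Hinze \cite{DH} analyzed the variational discretization \cite{Hinze} of \eqref{eq:ocp}. For general solutions, their argument leaves the square root of a pointwise error in the bound for the state. They improved this bound under the structural assumption
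\begin{equation}\label{eq:struct}
|\{x\in\Omega:|\bar p(x)|\leq t\}|\leq\mathfrak{C}t^\beta\qquad\forall t>0,
\end{equation}
with $\beta\in(0,1]$. Conditions of this kind, or growth conditions for the cost, also underlie the improved a priori estimates in \cite{CM,Jork}. Assumption \eqref{eq:struct} concerns the unknown solution, and it excludes singular arcs, that is, open sets on which $\bar p=0$.

A posteriori estimates for regularized versions of \eqref{eq:ocp} were derived by Wachsmuth \cite{W13,W15}. The work closest to ours is that of Fuica \cite{Fuica}, who considered linear elements without regularization. Under \eqref{eq:struct}, he bounded the error by $\eta+\eta^\beta$, where $\eta$ is a residual estimator with a logarithmic factor, and he proved local lower bounds that are linear in the indicators. The exponents match only if $\beta=1$. His adaptive loop shows optimal rates in experiments, but its convergence is not analyzed. Extensions to nonlinear state equations, under growth conditions, are given in \cite{FJ1,FJ2}. For problems with a Tikhonov term, quasi-best approximation and optimal adaptive rates are known \cite{GKVW,GY,GYZ}, with constants that depend on the regularization parameter.

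Here we keep the variational discretization, use elements of degree $k\geq2$, and drop \eqref{eq:struct}. We measure the error of the state in $L^2(\Omega)$, and that of the adjoint state in $L^\infty(\Omega)$ and in a broken $H^2$-norm. The total error also contains the oscillation terms of section \ref{sec:total}. Our results are the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item On mildly graded meshes, the total error is equivalent to the best approximation error of $\bar p$ plus oscillation (Theorem \ref{thm:cea}). No square root appears.
\item An estimator computed from the discrete adjoint state, on a sufficiently fine refinement of the given mesh with proportionally many elements, is reliable and locally efficient up to oscillation (Theorems \ref{thm:rel} and \ref{thm:eff}).
\item For suitable parameters, an adaptive algorithm without coarsening is \emph{instance optimal}: its total error is at most a constant times that of any bisection mesh with a fixed fraction of its elements (Theorem \ref{thm:opt}).
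\item For $d=2$, $k\geq3$, and smooth data, the algorithm converges with every rate below $1$ in the number of elements. For $k\geq6$ it converges with every rate below $5/2$ if the set $\Gamma$ in \eqref{eq:Gamma} has box dimension one (Theorem \ref{thm:rates}). If the control jumps across a curved arc, no bisection meshes approximate the state with a rate above $5/2$ (Proposition \ref{prop:lower}).
\end{enumerate}
The constants in (i)--(iii) do not depend on $y_\Omega$, $f$, $a$, $b$, or the solution. In (iv), the size of the switching set replaces the exponent $\beta$. To the best of our knowledge, none of these results was previously available for \eqref{eq:ocp}, even under \eqref{eq:struct}. We do not treat linear elements or nonconvex domains, and we count elements rather than arithmetic operations. An error bound for the control is obtained only under \eqref{eq:struct} (Remark \ref{rem:control}).

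The main new tool is a local dichotomy (Lemma \ref{lem:dich}). On each patch, $\bar u$ is close to a polynomial in a negative norm. If this polynomial is near $a$ or $b$, then the sign of $\bar u-a$ or $b-\bar u$ turns the negative-norm bound into an $L^1$-bound. Otherwise $\bar p$ must vanish on a fine net, so it is itself no larger than its approximation error. In both cases the consistency term of Falk's lemma \cite{Falk} can be made quadratically small, and the approximation error decreases under refinement.

Several other ingredients are adapted from earlier work: one-sided approximation \cite{MS}, mesh-dependent $H^2$-norms \cite{BOP}, mildly graded meshes \cite{DS}, estimators based on averaging over large patches \cite{CP}, saturation up to oscillation \cite{DN}, and the comparison of marked sets with a competing mesh, combined with separate data marking \cite{S07,CR}. For linear problems, instance optimality was obtained with maximum marking in \cite{DKS}, and with coarsening in \cite{FGN}, which builds on \cite{BDD}. See \cite{DSt} for the current theory of bulk marking.

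Section \ref{sec:ocp} introduces the discretization and the total error. Section \ref{sec:local} studies the local structure of the solution. Sections \ref{sec:cea} and \ref{sec:apost} contain the a priori and the a posteriori analysis, and section \ref{sec:afem} treats the adaptive algorithm.

\subsection{Notation}
We write $(\cdot,\cdot)_G$ and $\|\cdot\|_G$ for the inner product and the norm of $L^2(G)$, and we omit $G=\Omega$. We set $\|v\|_{H^{-2}(G)}:=\sup\{\langle v,\psi\rangle:\psi\in H^2_0(G),\ \|D^2\psi\|_G\leq1\}$. The symbol $\Pi$ denotes the pointwise projection onto $[a,b]$, and $\Pk$ denotes the polynomials of degree at most $k$, with $k\geq2$ fixed. Unless stated otherwise, the constants $c$, $C$ and those hidden in $\lesssim$, $\simeq$ depend only on $\Omega$, $k$, and the initial mesh.

\section{The optimal control problem}\label{sec:ocp}

\subsection{Weak formulation}
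Let $Sg\in H^1_0(\Omega)$ solve $-\Delta Sg=g$. Since $\Omega$ is a convex polytope, there is $s_0\in(0,\frac14]$ such that
\begin{equation}\label{eq:reg}
\|Sg\|_{H^2(\Omega)}\lesssim\|g\|,\qquad\|Sg\|_{H^{2+s_0}(\Omega)}\lesssim\|g\|_{H^{s_0}(\Omega)};
\end{equation}
see \cite[Theorem 3.2.1.2]{Gri} and \cite[\S\S14, 18]{Dauge}. By duality, $\|Sg\|\lesssim\|g\|_{L^1(\Omega)}$. Problem \eqref{eq:ocp} has a unique solution $\bar u\in\mathbb{U}_{ad}$, characterized by \cite{DH}
\begin{equation}\label{eq:os}
\bar y=S(\bar u+f),\quad\bar p=S(\bar y-y_\Omega),\quad\bar p\,(v-\bar u)\geq0\ \text{ a.e.}\quad\forall v\in\mathbb{U}_{ad}.
\end{equation}
In particular, $\bar p$ is continuous, $\bar u=a$ where $\bar p>0$, and $\bar u=b$ where $\bar p<0$.

\subsection{Finite element approximation}
Let $\T_0$ be a conforming simplicial mesh of $\Omega$ that satisfies the matching condition of \cite{S08}, and let $\mathbb{T}$ be the family of its conforming refinements by newest vertex bisection. These meshes are uniformly shape regular, and any two of them have a coarsest common refinement $\T\oplus\T'\in\mathbb{T}$. We set $h_T:=|T|^{1/d}$. To \emph{refine} $T\in\T$ means to pass to the coarsest refinement of $\T$ in $\mathbb{T}$ in which $T$ is bisected. We use two facts from \cite[Sections 5 and 6]{S08}:
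\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} each element $T'$ created by refining $T$ satisfies $h_T+\dist(T,T')\lesssim h_{T'}$;
\item\label{R2} a mesh obtained from $\T_0$ by $n$ such operations has at most $\#\T_0+Cn$ elements.
\end{enumerate}

Let $\V(\T)\subset H^1_0(\Omega)$ be the Lagrange space of degree $k$, with nodal interpolant $I$. The variational discretization of \eqref{eq:ocp} seeks $\bar u_\T\in\mathbb{U}_{ad}$ and $\bar y_\T,\bar p_\T\in\V(\T)$ such that
\begin{equation}\label{eq:dos}
\begin{gathered}
(\nabla\bar y_\T,\nabla\chi)=(\bar u_\T+f,\chi),\qquad(\nabla\bar p_\T,\nabla\chi)=(\bar y_\T-y_\Omega,\chi)\qquad\forall\chi\in\V(\T),\\
(\bar p_\T,v-\bar u_\T)\geq0\qquad\forall v\in\mathbb{U}_{ad}.
\end{gathered}
\end{equation}
A solution exists, and $\bar y_\T$ and $\bar p_\T$ are unique.

We call $\T$ \emph{$\mu$-graded} if there is a function $\h$ on $\overline\Omega$ with Lipschitz constant at most $\mu$ such that $h_T\leq\h\leq C_gh_T$ on each $T\in\T$. The constant $C_g$ is fixed by the next lemma.

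\begin{lemma}[graded refinement]\label{lem:graded}
There is $C_g\lesssim1$ such that, for $\mu\in(0,1]$, every $\T\in\mathbb{T}$ has a $\mu$-graded refinement $\hT\in\mathbb{T}$ with $h_{T'}\simeq\mu h_T$ whenever $\hT\ni T'\subset T\in\T$. In particular, $\#\hT\lesssim\mu^{-d}\#\T$.
\end{lemma}
\begin{proof}
Let $H$ be continuous and piecewise affine on $\T$, with $H(z)=\min_{T\ni z}h_T$ at the vertices. Then $ch_T\leq H\leq h_T$ on $T$, and $H$ has a Lipschitz constant $1\leq L\lesssim1$. Set $\h:=\mu H/L$. Starting from $\T$, refine elements $K$ with $h_K>\min_K\h$ until none is left, and call the result $\hT$. Then $h_{T'}\leq\h$ on each $T'\in\hT$. If $T'\in\T$, also $\h\leq h_{T'}$ on $T'$. Otherwise $T'$ was created by refining some such $K$, and \ref{R1} gives $\h\leq h_K+C\mu h_{T'}\lesssim h_{T'}$ on $T'$.
\end{proof}

\subsection{Oscillation and total error}\label{sec:total}
For $T\in\T$, let $\N_T$ be the set of elements that touch $T$, or their union. Define the convex set
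\[
T^*:=\Omega\cap\bigl(T+\gamma h_T(-1,1)^d\bigr),
\]
where $\gamma>0$ is fixed so small that $T^*\subset\N_T$ for all $T\in\T\in\mathbb{T}$. The sets $T^*$, $T\in\T$, have bounded overlap. Let $\chi_T:=1$ if $T$ touches $\partial\Omega$, and $\chi_T:=0$ otherwise. We define the local approximation error, the control oscillation, and the data oscillation by
\begin{gather*}
\sigma(T):=\min_{\pi\in\Pk}\|D^2(\bar p-\pi)\|_{T^*},\qquad\osc_u(T):=\min_{\upsilon\in\Pk}\|\bar u-\upsilon\|_{H^{-2}(T^*)},\\
\begin{aligned}
\osc(T)^2:={}&\min_{\theta,\varphi,\upsilon\in\Pk}\Bigl\{\|y_\Omega-\theta\|_{T^*}^2+h_T^4\|f-\varphi\|_{T^*}^2+h_T^4\|\Pi(-\Delta\theta-\varphi)-\upsilon\|_{T^*}^2\Bigr\}\\
&+\chi_T(b-a)^2h_T^{4+d},
\end{aligned}
\end{gather*}
and we set $\epsilon(T)^2:=\sigma(T)^2+\osc(T)^2$. For a set $\mathcal{S}$ of elements, $\sigma(\mathcal{S})^2:=\sum_{T\in\mathcal{S}}\sigma(T)^2$, and likewise for all other indicators.

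These quantities depend on $T$ but not on the mesh that contains it, and $T'\subset T$ implies $T'^*\subset T^*$. Hence bounded overlap yields a constant $C_1\geq1$ with the following property. If $\mathcal{S}\subset\T\in\mathbb{T}$, $\mathcal{S}'\subset\T'\in\mathbb{T}$, and each element of $\mathcal{S}'$ lies in an element of $\mathcal{S}$, then
\begin{equation}\label{eq:mono}
\sigma(\mathcal{S}')\leq C_1\sigma(\mathcal{S}),\qquad\osc(\mathcal{S}')\leq C_1\osc(\mathcal{S}).
\end{equation}

\begin{remark}[data oscillation]
The term $\osc(T)$ depends only on the data. Choosing $\theta$, $\varphi$, and then $\upsilon$ as $L^2(T^*)$-projections gives an equivalent quantity. Two of its contributions are not standard. On a singular arc the control equals $-\Delta y_\Omega-f$, and the third contribution measures the oscillation of the admissible part of this function. The fourth treats $\partial\Omega$, where $\bar p$ vanishes, as a switching set. On quasi-uniform meshes it adds $O(h^{5/2})$ to $\osc(\T)$.
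\end{remark}

For piecewise $H^2$-functions in $H^1_0(\Omega)$ we use the norm
\[
|v|_{2,\T}^2:=\sum_{T\in\T}\|D^2v\|_T^2+\sum_eh_e^{-1}\|\jump{v}\|_e^2,
\]
where $e$ runs over the interior faces, $h_e:=\operatorname{diam}e$, and $\llbracket\cdot\rrbracket$ denotes the jump. The error, the total error, and the best total error are
\begin{align*}
\err(\T)&:=\|\bar y-\bar y_\T\|+\|\bar p-\bar p_\T\|_{L^\infty(\Omega)}+|\bar p-\bar p_\T|_{2,\T},\\
\E(\T)&:=\err(\T)+\osc(\T)+\osc_u(\T),\\
\E_{\rm best}(\T)&:=\min_{q\in\V(\T)}|\bar p-q|_{2,\T}+\osc(\T)+\osc_u(\T).
\end{align*}

\section{Local structure of the optimal solution}\label{sec:local}

Fix $\T\in\mathbb{T}$. For a vertex $z$ with piecewise affine hat function $\phi_z$, let
\[
\omega_z^j:=\{x\in\Omega:\phi_z(x)>j/20\},\quad0\leq j\leq3,\qquad\omega_z:=\omega_z^0,\qquad h_z:=\operatorname{diam}\omega_z,
\]
and let $\epsilon_z^2:=\sum_{T\ni z}\epsilon(T)^2$ and $o_z^2:=\sum_{T\ni z}\osc(T)^2$. Every point of $T$ satisfies $\phi_z\geq\frac14$ for some vertex $z$ of $T$. By extending and mollifying $\phi_z$, we obtain cutoffs $\zeta_{z,j}\in C^\infty(\overline\Omega)$, $0\leq j\leq2$, with values in $[0,1]$ and derivatives of order $n\leq3$ bounded by $Ch_z^{-n}$. They equal one on $\omega_z^{j+1}$ and vanish where $\phi_z\leq j/20+1/100$. If $z\in\Omega$, they have compact support in $\omega_z$. If $z\in\partial\Omega$, their supports meet $\partial\Omega$ only in facets of $\Omega$ that contain $z$.

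Dividing lengths by $h_z$, $\bar p$ by $h_z^4$, and $\bar y,y_\Omega$ by $h_z^2$ preserves \eqref{eq:os} and divides $\sigma$, $\osc$, and $\osc_u$ by $h_z^{2+d/2}$. \emph{All local statements below are made in the normalization $h_z=1$.} We use without comment that all the norms of a polynomial of bounded degree that occur below are uniformly equivalent, on sets of diameter $\lesssim1$ that contain a ball of radius $\gtrsim1$.

\subsection{Auxiliary estimates}

\begin{lemma}[local polynomials]\label{lem:poly}
For each vertex $z$ there are $p_z,\theta_z,f_z,\upsilon_z\in\Pk$ such that, with $g_z:=-\Delta\theta_z-f_z$, $y_z:=\theta_z-\Delta p_z$, and $u_z:=g_z+\Delta^2p_z$,
\begin{gather}
\|y_\Omega-\theta_z\|_{\omega_z}+\|f-f_z\|_{\omega_z}+\|\Pi g_z-\upsilon_z\|_{\omega_z}\lesssim o_z,\label{eq:data}\\
\|\bar p-p_z\|_{H^2(\omega_z)}+\|\bar y-y_z\|_{\omega_z}+\|\bar u-u_z\|_{H^{-2}(\omega_z)}\lesssim\epsilon_z.\label{eq:approx}
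\end{gather}
If $z\in\partial\Omega$, then $(b-a)+\|\bar u-u_z\|_{L^\infty(\omega_z)}\lesssim\epsilon_z$. Moreover, there are $p_z^0,y_z^0\in\Pk$ that vanish on all facets of $\Omega$ containing $z$ and satisfy $\|p_z-p_z^0\|_{\omega_z}+\|y_z-y_z^0\|_{\omega_z}\lesssim\epsilon_z$.
\end{lemma}
\begin{proof}
\underline{Step 1}. (approximation) For each $T\ni z$ take minimizers $\pi,\theta,\varphi,\upsilon$ in the definitions of $\sigma(T)$ and $\osc(T)$. By Poincar\'e's inequality on $T^*$, we may change $\pi$ by an affine function so that $\|\bar p-\pi\|_{H^2(T^*)}\lesssim\sigma(T)$. The sets $T^*$, $T\ni z$, share a ball of radius $\gtrsim1$. On this ball the polynomials $\pi$ of two elements differ by $O(\epsilon_z)$, and their $\theta$ and $\varphi$ differ by $O(o_z)$. So do their $\upsilon$, because $\Pi$ is Lipschitz. The polynomials of any one element therefore satisfy \eqref{eq:data} and the first bound in \eqref{eq:approx}. The other two bounds follow from
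\begin{equation}\label{eq:ident}
\bar y-y_z=(y_\Omega-\theta_z)-\Delta(\bar p-p_z),\qquad-\Delta(\bar y-y_z)=(\bar u-u_z)+(f-f_z).
\end{equation}

\underline{Step 2}. (boundary conditions) For $z\in\Omega$ take $p_z^0=p_z$ and $y_z^0=y_z$. Let $z\in\partial\Omega$. Then $b-a\lesssim o_z$, so \eqref{eq:approx} gives $\|u_z-a\|_{H^{-2}(\omega_z)}\lesssim\epsilon_z$. Since $u_z-a$ is a polynomial, $\|\bar u-u_z\|_{L^\infty(\omega_z)}\lesssim\epsilon_z$. Thus $w:=\bar y-y_z$ satisfies $\|w\|_{\omega_z}+\|\Delta w\|_{\omega_z}\lesssim\epsilon_z$.

Each facet $F\ni z$ of $\Omega$ contains a face $e$ of an element $T\ni z$. Since $\bar p=0$ on $e$, we have $\|p_z\|_e\lesssim\epsilon_z$. Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $T$, with $\lambda_0=0$ on $e$, and let $\xi$ be the extension of $y_z|_e$ that is constant in the normal direction. Green's formula with $\psi:=\lambda_0(\lambda_1\cdots\lambda_d)^2\xi$ and $w|_e=-y_z$ gives
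\[
\|y_z\|_e^2\lesssim\int_ew\,\partial_{\mathbf n}\psi=(w,\Delta\psi)_T-(\Delta w,\psi)_T\lesssim\epsilon_z\|y_z\|_e .
\]
Hence $p_z$ and $y_z$ are $O(\epsilon_z)$ in the seminorm $\sum_{F\ni z}\|\cdot\|_{H_F\cap B(z,1)}$, where $H_F$ is the hyperplane containing $F$. Up to translation, only finitely many such seminorms on $\Pk$ occur. They therefore control the distance to their kernels uniformly, which yields $p_z^0$ and $y_z^0$.
\end{proof}

\begin{lemma}[integrable right-hand sides]\label{lem:L1}
Let $w\in H^2(\Omega)$ vanish on the facets of $\Omega$ containing $z$, and let $j\in\{0,1\}$. Then
\[
\|w\|_{W^{1,4/3}(\omega_z^{j+1})}\lesssim\|w\|_{\omega_z^j}+\|\Delta w\|_{L^1(\omega_z^j)}.
\]
\end{lemma}
\begin{proof}
With $\zeta:=\zeta_{z,j}$, the function $\zeta w\in H^1_0(\omega_z)$ satisfies $\Delta(\zeta w)=(\zeta\Delta w-w\Delta\zeta)+2\dive(w\nabla\zeta)$. For the divergence term we use the energy estimate. For the first term we use that the Dirichlet problem on $\omega_z$ maps $L^1$ into $W^{1,4/3}$, with a norm that depends only on $d$ and $|\omega_z|$. Since $4>d$, this is the dual of Stampacchia's $L^\infty$-estimate \cite[Theorem 8.16]{GT}.
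\end{proof}

\subsection{A dichotomy}
Let $\kappa_z:=\min_{c\in\{a,b\}}\|u_z-c\|_{L^\infty(\omega_z)}$, with minimizer $c_z$. Given $M\geq1$, we call $z$ \emph{singular} if $z\in\Omega$ and $\kappa_z>M\epsilon_z$, and \emph{regular} otherwise.

\begin{lemma}[dichotomy]\label{lem:dich}
If $z$ is regular, then
\begin{equation}\label{eq:regular}
\|\bar u-u_z\|_{L^1(\omega_z^1)}\lesssim M\epsilon_z.
\end{equation}
Moreover, there is $r_0>0$ and, for each $r\in(0,r_0]$, a number $M_r$ such that the following holds at every singular vertex if $M\geq M_r$:
\begin{enumerate}[label=\rm(\alph*)]
\item $\|\bar p\|_{H^2(\omega_z)}+\|u_z-g_z\|_{\omega_z}+\|g_z-\Pi g_z\|_{\omega_z}\lesssim\epsilon_z$;
\item $a+c\kappa_z\leq g_z\leq b-c\kappa_z$ on a ball $B_z\subset\omega_z^2$ of radius $\gtrsim1$;
\item $\|D^2\bar p\|_{\omega_z^2}^2\lesssim r^{1/4}\epsilon_z^2+o_z\epsilon_z$.
\end{enumerate}
The numbers $r_0$ and $M_r$ do not depend on the mesh, the data, or $a,b$. The constants in \eqref{eq:regular} and {\rm(a)--(c)} do not depend on $r$ or $M$.
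\end{lemma}
\begin{proof}
\underline{Step 1}. (regular vertices) For $z\in\partial\Omega$, \eqref{eq:regular} follows from Lemma \ref{lem:poly}. Let $z\in\Omega$. Since $\bar u-c_z$ does not change sign,
\[
\|\bar u-c_z\|_{L^1(\omega_z^1)}\leq|(\bar u-c_z,\zeta_{z,0})|\lesssim\|\bar u-u_z\|_{H^{-2}(\omega_z)}+\kappa_z\lesssim M\epsilon_z .
\]
Together with $\kappa_z\leq M\epsilon_z$, this proves \eqref{eq:regular}.

\underline{Step 2}. (zeros of $\bar p$) Let $z$ be singular. Take $r_0$ so small that balls of radius $r_0$ centered in $\omega_z^1$ lie in $\omega_z$. Suppose that $\bar p$ has no zero in a ball $B$ of radius $r$ centered in $\omega_z^1$. Then $\bar u$ equals a constant $\bar c\in\{a,b\}$ on $B$, and norm equivalence gives
\[
\kappa_z\leq\|u_z-\bar c\|_{L^\infty(\omega_z)}\leq C(r)\|u_z-\bar u\|_{H^{-2}(B)}\leq C'(r)\epsilon_z.
\]
This is impossible if $M_r\geq C'(r)$. So every point of $\omega_z^1$ is within distance $r$ of a zero of $\bar p$ in $\omega_z$. At these zeros $|p_z|\lesssim\epsilon_z$, by \eqref{eq:approx} and the Sobolev embedding. Consequently
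\[
\|p_z\|_{L^\infty(\omega_z^1)}\leq C\epsilon_z+Cr\|p_z\|_{L^\infty(\omega_z^1)},
\]
and the last term can be absorbed if $r_0$ is small. Hence $\|\bar p\|_{H^2(\omega_z)}\lesssim\epsilon_z$ and $\|u_z-g_z\|_{\omega_z}=\|\Delta^2p_z\|_{\omega_z}\lesssim\epsilon_z$. The embedding $H^2\hookrightarrow C^{0,1/2}$ on balls of radius $r_0$ now gives
\begin{equation}\label{eq:small}
\|\bar p\|_{L^\infty(\omega_z^1)}\lesssim r^{1/2}\epsilon_z .
\end{equation}

\underline{Step 3}. (the ball $B_z$) By Step 2 and \eqref{eq:approx}, $\|\bar u-g_z\|_{H^{-2}(\omega_z)}\lesssim\epsilon_z$. If $M_r$ is large, then $g_z-a$ and $g_z-b$ both have norm at least $\kappa_z/2$ in $L^\infty(\omega_z)$. Divide each of them by its norm. By compactness, the product of the two normalized polynomials has norm $\gtrsim1$. It also has a bounded gradient, so its modulus is $\gtrsim1$ on a ball $B_z\subset\omega_z^2$ of radius $\gtrsim1$. Thus $|g_z-a|\geq c\kappa_z$ and $|g_z-b|\geq c\kappa_z$ on $B_z$.

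If $g_z>b$ on $B_z$, then $g_z-\bar u\geq c\kappa_z$ there. Testing with a nonnegative bump function gives $\kappa_z\lesssim\epsilon_z$, which is impossible for large $M_r$. The case $g_z<a$ is excluded in the same way, and (b) follows. In particular, $\Pi g_z=g_z$ on $B_z$. By \eqref{eq:data}, $\|g_z-\upsilon_z\|_{\omega_z}\lesssim\|g_z-\upsilon_z\|_{B_z}\lesssim o_z$. Using \eqref{eq:data} once more completes (a).

\underline{Step 4}. (proof of (c)) Let $\zeta:=\zeta_{z,1}$ and $\psi:=\zeta^2\bar p\in H^2_0(\omega_z)$. From \eqref{eq:os},
\[
(\Delta\bar p,\Delta\psi)=(y_\Omega-\theta_z,\Delta\psi)+(f-f_z,\psi)+(\bar u-\Pi g_z,\psi)+(\Pi g_z-g_z,\psi).
\]
The third term is nonpositive by \eqref{eq:os}. Hence \eqref{eq:data}, (a), and \eqref{eq:small} give $(\Delta\bar p,\Delta\psi)\lesssim o_z\epsilon_z+r^{1/2}\epsilon_z^2$. Interpolating between (a) and \eqref{eq:small} on the simplices $T\cap\omega_z^1$ yields $\|\bar p\|_{H^1(\omega_z^1)}\lesssim r^{1/4}\epsilon_z$. Finally, by the product rule,
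\[
\|D^2(\zeta\bar p)\|^2=\|\Delta(\zeta\bar p)\|^2\leq(\Delta\bar p,\Delta\psi)+C\|\bar p\|_{H^2(\omega_z)}\|\bar p\|_{H^1(\omega_z^1)},
\]
which proves (c).
\end{proof}

\subsection{Decay under refinement}

\begin{theorem}[saturation]\label{thm:sat}
For each $\delta>0$ there are $m_\delta\in\mathbb{N}$ and $C_\delta$, depending only on $\delta$, $\Omega$, $k$, and $\T_0$, with the following property. Let $\T,\T'\in\mathbb{T}$, and let $\mathcal{S}'\subset\T'$ consist of elements that arise from elements of $\T$ by at least $m_\delta$ bisections. Then
\[
\sigma(\mathcal{S}')\leq\delta\,\sigma(\T)+C_\delta\osc(\T).
\]
\end{theorem}
\begin{proof}
Let $r\in(0,r_0]$ and $M=M_r$, and let the number of bisections be at least $m$. If $m$ is large, we can assign to each $T'\in\mathcal{S}'$ a vertex $z$ of its ancestor in $\T$ such that $T'^*\subset\omega_z^3$. Let $\mathcal{S}'_z$ be the set of elements assigned to $z$. For singular $z$, Lemma \ref{lem:dich}(c) gives
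\[
\sigma(\mathcal{S}_z')^2\lesssim r^{1/4}\epsilon_z^2+o_z\epsilon_z .
\]

Let $z$ be regular. By \eqref{eq:ident}, \eqref{eq:regular}, and Lemma \ref{lem:L1}, $\|\bar y-y_z^0\|_{W^{1,4/3}(\omega_z^2)}\lesssim M\epsilon_z$. Moreover,
\[
-\Delta(\bar p-p_z^0)=(\bar y-y_z^0)+\bigl(y_z^0-y_z+\Delta(p_z^0-p_z)\bigr)+(\theta_z-y_\Omega),
\]
where the middle term is a polynomial of size $O(\epsilon_z)$. Thus $v:=\zeta_{z,2}(\bar p-p_z^0)\in H^1_0(\Omega)$ satisfies $-\Delta v=F_1+F_2$, with $F_2:=\zeta_{z,2}(\theta_z-y_\Omega)$ and with $F_1$ supported in $\overline{\omega_z^2}$. In the original variables,
\[
\|F_2\|\lesssim o_z,\qquad\|F_1\|_{L^{4/3}(\Omega)}+h_z\|\nabla F_1\|_{L^{4/3}(\Omega)}\lesssim h_z^{d/4}M\epsilon_z .
\]
Define $t\in(1,\frac43]$ by $d/t=1+d/2-s_0$, so that $W^{1,t}(\Omega)\hookrightarrow H^{s_0}(\Omega)$. H\"older's inequality on $\omega_z$ and \eqref{eq:reg} give $\|SF_1\|_{H^{2+s_0}(\Omega)}\lesssim h_z^{-s_0}M\epsilon_z$. On $\omega_z^3$ we have $\bar p=p_z^0+SF_1+SF_2$. Since $k\geq2$, we may subtract from $D^2SF_1$ its mean over $T'^*$, and we obtain
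\[
\sigma(T')\lesssim h_{T'}^{s_0}|D^2SF_1|_{H^{s_0}(T'^*)}+\|D^2SF_2\|_{T'^*}\qquad\forall T'\in\mathcal{S}'_z .
\]
By bounded overlap, $\sigma(\mathcal{S}'_z)^2\lesssim2^{-2s_0m/d}M^2\epsilon_z^2+o_z^2$. Summing over all vertices,
\[
\sigma(\mathcal{S}')^2\lesssim\bigl(r^{1/4}+2^{-2s_0m/d}M_r^2\bigr)\epsilon(\T)^2+\epsilon(\T)\osc(\T).
\]
We choose first $r$ small, then $m$ large, and apply Young's inequality.
\end{proof}

\section{Quasi-best approximation}\label{sec:cea}

\subsection{Discrete regularity}
Define $A:\V(\T)\to\V(\T)$ by $(Aw,\chi)=(\nabla w,\nabla\chi)$ for all $\chi\in\V(\T)$. The first step of the next proof follows \cite{DS}.

\begin{lemma}[discrete $H^2$-regularity]\label{lem:dreg}
There is $\mu_0\in(0,1]$ such that, if $\T$ is $\mu_0$-graded, then $|w|_{2,\T}+\|w\|_{L^\infty(\Omega)}\lesssim\|Aw\|$ for all $w\in\V(\T)$.
\end{lemma}
\begin{proof}
\underline{Step 1}. (Ritz projection) Let $\phi\in H^1_0(\Omega)$ have the Ritz projection $\phi_\T$, and set $\chi:=I(\h^2\phi_\T)$. On $T$, the function $\h^2$ differs from a constant by $O(\mu_0h_T^2)$. Inverse estimates thus give $\|\nabla\chi-\h^2\nabla\phi_\T\|_T\lesssim\mu_0h_T\|\phi_\T\|_T$. Inserting this in $(\nabla\phi_\T,\nabla\chi)=(\nabla\phi,\nabla\chi)$ yields
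\[
\|\h\nabla\phi_\T\|\lesssim\|\h\nabla\phi\|+\mu_0\|\phi_\T\|.
\]
The Aubin--Nitsche argument gives $\|\phi-\phi_\T\|\lesssim\|\h\nabla(\phi-\phi_\T)\|$. For small $\mu_0$ we conclude that $\|\phi_\T\|\lesssim\|\phi\|+\|\h\nabla\phi\|$.

\underline{Step 2}. (duality) Let $\phi\in H^1_0(\Omega)$ solve $-\Delta\phi=g-\dive F$, with $g,F\in L^2$. Testing with $\h^2\phi$ shows that $\|\h\nabla\phi\|\lesssim\|\phi\|+\|\h^2g\|+\|\h F\|$. By Step 1,
\[
(g,w)+(F,\nabla w)=(\phi_\T,Aw)\lesssim\bigl(\|\phi\|+\|\h^2g\|+\|\h F\|\bigr)\|Aw\|.
\]
First let $F=0$, and let $g\in\Pk(T)$, extended by zero, represent a point evaluation on $\Pk(T)$. Then $\|\phi\|\lesssim\|g\|_{L^1(\Omega)}\lesssim1$ and $\|\h^2g\|\lesssim h_T^{2-d/2}\lesssim1$, which gives the $L^\infty$-bound.

Next let $g=0$ and $F=-\dive\Phi$ with $\Phi\in H^1_0(\Omega)^{d\times d}$. Then $\|\phi\|^2=(\Phi,D^2S\phi)$, so $\|\phi\|\lesssim\|\Phi\|$. Integration by parts gives
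\[
\sum_T(\Phi,D^2w)_T-\sum_e(\mathbf n\cdot\Phi\mathbf n,\jump{w})_e\lesssim\bigl(\|\Phi\|+\|\h\nabla\Phi\|\bigr)\|Aw\|.
\]
Taking for $\Phi$ the sum of the element bubbles times $D^2w$ bounds the broken Hessian. Taking the sum of the face bubbles times polynomial extensions of $-h_e^{-1}\jump{w}\,\mathbf n\otimes\mathbf n$ then bounds the jumps.
\end{proof}

\subsection{Comparison functions}
For $q\in\mathbb{R}$ and $v\in[a,b]$, define
\[
G(q,v):=(v-a)q^++(b-v)q^-\geq0,\qquad q^\pm:=\max\{\pm q,0\}.
\]
Then $G(q,v)-G(q,v')=q(v-v')$ and $G(\bar p,\bar u)=0$.

\begin{lemma}[comparison functions]\label{lem:comp}
For each $\T\in\mathbb{T}$ there are $\tilde u\in\mathbb{U}_{ad}$ and $v,q\in\V(\T)$ such that, with $\tilde y:=S(\tilde u+f)$,
\begin{gather}
\|\bar y-\tilde y\|^2+\|\bar y-v\|^2+\sum_Th_T^{2-d}\|\nabla(\tilde y-v)\|_{L^1(T)}^2\lesssim\epsilon(\T)^2,\label{eq:c1}\\
\sum_Th_T^{-2}\|\nabla(\bar p-q)\|_T^2+|\bar p-q|_{2,\T}^2+\|\bar p-q\|_{L^\infty(\Omega)}^2\lesssim\epsilon(\T)^2,\label{eq:c2}\\
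\int_\Omega G(q,\tilde u)\lesssim\epsilon(\T)^2.\label{eq:c3}
\end{gather}
\end{lemma}
\begin{proof}
We use Lemma \ref{lem:dich} with $r=r_0$ and a constant $M\geq M_{r_0}$ fixed in Step 1. We write $\hat\epsilon_T$ for $\epsilon$ evaluated on a patch around $T$ with a sufficiently large fixed number of layers. Thus $\sum_T\hat\epsilon_T^2\lesssim\epsilon(\T)^2$. If $z,z'$ are vertices of $T$, then \eqref{eq:approx} and norm equivalence give
\begin{equation}\label{eq:neigh}
\|u_z-u_{z'}\|_{L^\infty(T)}+\|y_z^0-y_{z'}^0\|_{L^\infty(T)}\lesssim\hat\epsilon_T .
\end{equation}

\underline{Step 1}. (the control) The functions $\psi_z:=\zeta_{z,1}/\sum_{z'}\zeta_{z',1}$ form a smooth partition of unity, with $\psi_z=0$ outside $\omega_z^1$ and $\psi_z\gtrsim1$ on $\omega_z^2$. For regular $z$, set $\tilde u_z:=\bar u$. For singular $z$, set $\tilde u_z:=\Pi g_z+\lambda_z\mathbf 1_{B_z}$, where $\lambda_z\in\mathbb{P}_1$ solves
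\[
(\psi_z\lambda_z,\lambda)_{B_z}=(\bar u-\Pi g_z,\psi_z\lambda)\qquad\forall\lambda\in\mathbb{P}_1 .
\]
By \eqref{eq:approx} and Lemma \ref{lem:dich}(a), $|\lambda_z|\lesssim\epsilon_z$ on $B_z$, with a constant independent of $M$. By Lemma \ref{lem:dich}(b), we can fix $M$ so that $a\leq\tilde u_z\leq b$. Then $\tilde u:=\sum_z\psi_z\tilde u_z$ belongs to $\mathbb{U}_{ad}$.

Every vertex satisfies $\|\tilde u_z-u_z\|_{L^1(\omega_z^1)}\lesssim\epsilon_z$, by \eqref{eq:regular} or Lemma \ref{lem:dich}(a). With \eqref{eq:neigh}, this gives
\begin{equation}\label{eq:L1u}
\|\tilde u-u_z\|_{L^1(T)}\lesssim\hat\epsilon_T\qquad\text{for each vertex $z$ of }T.
\end{equation}
For singular $z$, the function $\psi_z(\tilde u_z-\bar u)$ is orthogonal to $\mathbb{P}_1$, and $\|\tilde u_z-\bar u\|_{H^{-2}(\omega_z)}\lesssim\epsilon_z$. Poincar\'e's inequality on $\omega_z$ therefore yields the scale-invariant bound
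\[
|(\tilde u-\bar u,\phi)|\lesssim\sum_{z\text{ singular}}\epsilon_z\|D^2\phi\|_{\omega_z}\qquad\forall\phi\in H^2(\Omega).
\]
The choice $\phi=S(\tilde y-\bar y)$ gives $\|\tilde y-\bar y\|\lesssim\epsilon(\T)$. The choice $\phi=\bar p$ and Lemma \ref{lem:dich}(a) give
\begin{equation}\label{eq:Gp}
\int_\Omega G(\bar p,\tilde u)=(\bar p,\tilde u-\bar u)\lesssim\epsilon(\T)^2 .
\end{equation}

\underline{Step 2}. (the state) Set $v:=I\sum_z\phi_zy_z^0\in\V(\T)$. By \eqref{eq:neigh}, $\|v-y_z^0\|_{H^1(T)}\lesssim\hat\epsilon_T$ for each vertex $z$ of $T$. Hence $\|\bar y-v\|_T\lesssim\hat\epsilon_T$. We apply Lemma \ref{lem:L1} with $j=0$ to $\tilde y-y_z^0$, whose Laplacian is controlled in $L^1(\omega_z)$ by \eqref{eq:L1u} and Lemma \ref{lem:poly}. Since the sets $\omega_z^1$ cover $T$,
\[
\|\nabla(\tilde y-v)\|_{L^1(T)}\lesssim\hat\epsilon_T+\|\tilde y-\bar y\|_{\N_T}.
\]
Rescaling and summing proves \eqref{eq:c1}.

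\underline{Step 3}. (the adjoint state) Let $q^0\in\V(\T)$ vanish at all Lagrange nodes of elements that have a singular vertex, and let it agree with $\bar p$ at the other nodes. Since $\|\bar p-I\bar p\|_{H^2(T)}\lesssim\sigma(T)$, Lemma \ref{lem:dich}(a) gives $\|\bar p-q^0\|_{H^2(T)}\lesssim\hat\epsilon_T$. Define
\[
q:=q^0+\sum_{z\in\Omega\text{ regular}}s_z\,\|\bar p-q^0\|_{L^\infty(\omega_z)}\,\phi_z,
\]
where $s_z:=1$ if $c_z=a$ and $s_z:=-1$ if $c_z=b$. Then
\begin{equation}\label{eq:qloc}
\|\bar p-q\|_{H^2(T)}+\|\bar p-q\|_{L^\infty(T)}\lesssim\hat\epsilon_T .
\end{equation}
Rescaling and the trace inequality yield \eqref{eq:c2}.

\underline{Step 4}. (the consistency term) In view of \eqref{eq:Gp}, it suffices to prove
\begin{equation}\label{eq:Gloc}
\int_TG(q,\tilde u)\leq\int_TG(\bar p,\tilde u)+C\hat\epsilon_T^2\qquad\forall T\in\T,
\end{equation}
an estimate that is again scale invariant. There are three cases.

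If all vertices of $T$ are singular, then $q=0$ on $T$ and \eqref{eq:Gloc} is trivial.

Suppose that $T$ has a boundary vertex, or two regular interior vertices with $c_z\neq c_{z'}$. Then $b-a\lesssim\hat\epsilon_T$, by Lemma \ref{lem:poly} or by \eqref{eq:neigh} and $\kappa_z+\kappa_{z'}\lesssim\hat\epsilon_T$. Since $G(\cdot,\tilde u)$ has Lipschitz constant at most $b-a$, \eqref{eq:Gloc} follows from \eqref{eq:qloc}.

In the remaining case all vertices of $T$ are interior, at least one is regular, and the regular ones share the same $c_z$. By symmetry, let $c_z=a$. If all vertices are regular, then $q\geq\bar p$ on $T$ by construction. Otherwise $q^0=0$ and $q\geq0$ on $T$. Either way $q^-\leq\bar p^{\,-}$, and thus
\[
G(q,\tilde u)\leq G(\bar p,\tilde u)+(\tilde u-a)|q-\bar p|\quad\text{on }T.
\]
By \eqref{eq:L1u} and $\kappa_z\leq M\epsilon_z$, we have $\|\tilde u-a\|_{L^1(T)}\lesssim\hat\epsilon_T$. With \eqref{eq:qloc}, this proves \eqref{eq:Gloc}.
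\end{proof}

\subsection{The error estimate}
We also need a lower bound. In it, $|\cdot|_{2,\T',\N_T}$ denotes the part of $|\cdot|_{2,\T'}$ that comes from the elements in $\N_T$ and the faces between them.

\begin{lemma}[local lower bound]\label{lem:low}
Let $\T'\in\mathbb{T}$ be a refinement of $\T\in\mathbb{T}$ by at most $n\geq0$ generations. For all $q\in\V(\T')$ and $T\in\T$,
\[
\sigma(T)\leq C(n)\bigl(|\bar p-q|_{2,\T',\N_T}+\osc(\N_T)+\osc_u(\N_T)\bigr).
\]
\end{lemma}
\begin{proof}
Normalize $h_T=1$, let the constants depend on $n$, and denote the bracket by $X$. Let $e=K^+\cap K^-$ be an interior face of $\T'$ that meets $T^*$. Let $q^\pm\in\Pk$ be the polynomials $q|_{K^\pm}$, and let $\rho:=q^+-q^-$. Choose a ball $B\subset K^+\cup K^-$ of radius $\gtrsim1$, centered on $e$, that lies in $K^*$ for some $K\in\N_T$.

We have $\Delta^2\bar p=\bar u+f+\Delta y_\Omega$, so the distance in $H^{-2}(B)$ from $\Delta^2\bar p$ to $\Pk$ is $O(X)$. The broken Laplacian of $q$ on $B$ is $\Delta q^-+\mathbf 1_{K^+}\Delta\rho$, and it differs from $\Delta\bar p$ by $O(X)$ in $L^2(B)$. Therefore
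\[
\min_{\upsilon\in\Pk}\|\Delta(\mathbf 1_{K^+}\Delta\rho)-\upsilon\|_{H^{-2}(B)}\lesssim X .
\]
The left side is a norm of the polynomial $\Delta\rho$. Indeed, if it vanishes, then $\upsilon=0$ on $B\cap K^-$, so $\mathbf 1_{K^+}\Delta\rho$ is harmonic in $B$ and zero on half of it. Thus $\|\Delta\rho\|_B\lesssim X$. In addition, $\rho=0$ on $e$ and $\|\partial_{\mathbf n}\rho\|_e\lesssim X$. A polynomial is determined by its Laplacian and its Cauchy data on a hyperplane, so $\|\rho\|_B\lesssim X$.

Since $T^*$ is convex, the elements of $\T'$ that meet it are connected through a bounded number of such faces. Hence $q$ differs on $T^*$ by $O(X)$ from a single polynomial, in the broken $H^2$-norm. The assertion follows from the triangle inequality.
\end{proof}

\begin{theorem}[quasi-best approximation]\label{thm:cea}
Every $\T\in\mathbb{T}$ satisfies $\epsilon(\T)\lesssim\E_{\rm best}(\T)\leq\E(\T)$. If $\T$ is $\mu_0$-graded, then
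\[
\E(\T)\simeq\E_{\rm best}(\T)\simeq\epsilon(\T).
\]
The constants depend only on $\Omega$, $k$, and $\T_0$.
\end{theorem}
\begin{proof}
The first assertion follows from Lemma \ref{lem:low} with $n=0$. The identities \eqref{eq:ident}, used on $T^*$, give $\osc_u(T)\lesssim\epsilon(T)$. It remains to prove $\err(\T)\lesssim\epsilon:=\epsilon(\T)$.

Let $\tilde u,v,q$ be as in Lemma \ref{lem:comp}, and set $w:=\bar p_\T-q$. The two adjoint equations give
\[
(Aw,\chi)=(\bar y_\T-v,\chi)+(v-\bar y,\chi)+(\nabla(\bar p-q),\nabla\chi)\qquad\forall\chi\in\V(\T).
\]
By \eqref{eq:c1}, \eqref{eq:c2}, and an inverse estimate,
\begin{equation}\label{eq:Aw}
\|Aw-(\bar y_\T-v)\|\lesssim\epsilon .
\end{equation}
The state equations for $\bar y_\T$ and $\tilde y$ give
\[
(\bar y_\T-v,Aw)=(\bar u_\T-\tilde u,w)+(\nabla(\tilde y-v),\nabla w)=:\mathbf I+\mathbf{II}.
\]
From the variational inequality in \eqref{eq:dos} and from \eqref{eq:c3},
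\[
\mathbf I\leq(\tilde u-\bar u_\T,q)=\int_\Omega\bigl(G(q,\tilde u)-G(q,\bar u_\T)\bigr)\lesssim\epsilon^2 .
\]
In $\mathbf{II}$ we integrate by parts elementwise. The $L^1$ trace inequality, inverse estimates, \eqref{eq:c1}, and Lemma \ref{lem:dreg} yield
\begin{align*}
\mathbf{II}&\leq\sum_T\|\tilde y-v\|_T\|\Delta w\|_T+\sum_e\|\tilde y-v\|_{L^1(e)}\|\jump{w}\|_{L^\infty(e)}\\
&\lesssim\epsilon\,|w|_{2,\T}\lesssim\epsilon\|Aw\|.
\end{align*}
With \eqref{eq:Aw} we obtain $\|Aw\|^2\lesssim\epsilon^2+\epsilon\|Aw\|$, and so $\|Aw\|\lesssim\epsilon$. Now \eqref{eq:Aw} and \eqref{eq:c1} bound the error of the state. Lemma \ref{lem:dreg} and \eqref{eq:c2} bound that of the adjoint state.
\end{proof}

\section{A posteriori error estimates}\label{sec:apost}

Given $\T\in\mathbb{T}$ and $\mu\in(0,\mu_0]$, we solve \eqref{eq:dos} on the mesh $\hT$ of Lemma \ref{lem:graded}. With the elementwise Hessian $D^2_{\hT}$, we define
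\begin{equation}\label{eq:eta}
\eta(T):=\min_{\pi\in\Pk}\bigl\|D^2_{\hT}(\bar p_{\hT}-\pi)\bigr\|_{T^*},\qquad T\in\T .
\end{equation}
Each indicator requires one local linear least-squares problem. It involves neither the discrete control, which need not be unique, nor the exponent $\beta$. By the triangle inequality,
\begin{equation}\label{eq:pert}
|\eta(T)-\sigma(T)|\leq\|D^2_{\hT}(\bar p-\bar p_{\hT})\|_{T^*}.
\end{equation}

\subsection{Reliability}

\begin{theorem}[reliability]\label{thm:rel}
For each $\delta>0$ there are $\mu_\delta\in(0,\mu_0]$ and $C_\delta'$, depending only on $\delta$, $\Omega$, $k$, and $\T_0$, such that for $\mu\leq\mu_\delta$ and all $\T\in\mathbb{T}$,
\begin{equation}\label{eq:exact}
\Bigl(\sum_{T\in\T}|\eta(T)-\sigma(T)|^2\Bigr)^{1/2}\leq\delta\,\sigma(\T)+C_\delta'\osc(\T).
\end{equation}
In particular, for $\mu\leq\mu_{1/2}$,
\begin{equation}\label{eq:rel}
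\E(\hT)\lesssim\epsilon(\T)\simeq\eta(\T)+\osc(\T).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:pert} and bounded overlap, the left side of \eqref{eq:exact} is $\lesssim\err(\hT)$. Theorem \ref{thm:cea} and \eqref{eq:mono} give
\[
\E(\hT)\lesssim\epsilon(\hT)\lesssim\sigma(\hT)+\osc(\T)\lesssim\epsilon(\T),
\]
with constants independent of $\mu$. For small $\mu$, every element of $\hT$ arises from one of $\T$ by any prescribed number of bisections or more. Applying Theorem \ref{thm:sat} to $\sigma(\hT)$ proves \eqref{eq:exact}. The equivalence in \eqref{eq:rel} follows from \eqref{eq:exact} with $\delta=\frac12$.
\end{proof}

\begin{remark}[error of the control]\label{rem:control}
The controls $\bar u$ and $\bar u_{\hT}$ agree a.e.\ where $|\bar p|>\|\bar p-\bar p_{\hT}\|_{L^\infty(\Omega)}$. If \eqref{eq:struct} holds, it follows that $\|\bar u-\bar u_{\hT}\|_{L^1(\Omega)}\leq(b-a)\,\mathfrak{C}\,\E(\hT)^\beta$. The bounds for the state and the adjoint state are linear in the estimator whatever the value of $\beta$.
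\end{remark}

\subsection{Efficiency}

\begin{theorem}[local efficiency]\label{thm:eff}
For $\mu\in(0,\mu_0]$ and $T\in\T\in\mathbb{T}$,
\[
\eta(T)\leq C(\mu)\bigl(|\bar p-\bar p_{\hT}|_{2,\hT,\N_T}+\osc(\N_T)+\osc_u(\N_T)\bigr).
\]
The constant depends only on $\mu$, $\Omega$, $k$, and $\T_0$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:graded}, $\hT$ refines $\T$ by a number of generations that is bounded in terms of $\mu$. Combine \eqref{eq:pert} with Lemma \ref{lem:low} for $q=\bar p_{\hT}$.
\end{proof}

\section{The adaptive algorithm}\label{sec:afem}

As in \cite{S07,CR}, the data are approximated separately. For $n\geq0$, let $\mathcal{D}_n$ minimize $\osc$ among the meshes in $\mathbb{T}$ with at most $2^n\#\T_0$ elements, so that $\mathcal{D}_0=\T_0$. This is a finite problem that involves only the data. Minimality up to a fixed factor would suffice. We assume that \eqref{eq:dos} is solved exactly.

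\begin{algorithm}\label{alg}
Choose $\vartheta,\mu,\tau\in(0,1)$ and $m\in\mathbb{N}$, and set $n=0$. For $\ell=0,1,2,\dots$:
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Solve \eqref{eq:dos} on $\hT_\ell$, and compute the indicators \eqref{eq:eta} on $\T_\ell$, denoted by $\eta_\ell$.
\item (Data step) If $\osc(\T_\ell)>\tau\eta_\ell(\T_\ell)$, increase $n$ by one and set $\T_{\ell+1}:=\T_\ell\oplus\mathcal{D}_n$.
\item (Marking step) Otherwise choose $\mathcal{M}_\ell\subset\T_\ell$ of minimal cardinality with
\begin{equation}\label{eq:mark}
\eta_\ell(\T_\ell\setminus\mathcal{M}_\ell)\leq\vartheta\,\eta_\ell(\T_\ell).
\end{equation}
Let $\T_{\ell+1}$ be the coarsest refinement of $\T_\ell$ in $\mathbb{T}$ in which each element of $\mathcal{M}_\ell$ is subdivided by at least $m$ generations.
\end{enumerate}
\end{algorithm}

\subsection{Instance optimality}

\begin{theorem}[instance optimality]\label{thm:opt}
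Let $\vartheta\leq1/(6C_1)$ and $\delta:=\vartheta/16$. Let $\mu\leq\min\{\mu_\delta,\mu_{1/2}\}$, $m\geq m_\delta$, and $\tau\leq\delta/\max\{1,C_\delta,C_\delta'\}$. Then $\E(\hT_\ell)\to0$, and there is a constant $C_{\rm opt}$ such that
\[
\E(\hT_\ell)\leq C_{\rm opt}\,\E_{\rm best}(\T_*)\qquad\text{for all $\ell$ and all $\T_*\in\mathbb{T}$ with }C_{\rm opt}\#\T_*\leq\#\hT_\ell .
\]
The constant depends only on $\Omega$, $k$, $\T_0$, and the parameters $\vartheta,\mu,m,\tau$.
\end{theorem}
\begin{proof}
Write $\sigma_\ell$, $\osc_\ell$, $\epsilon_\ell$, and $\eta_\ell$ for the values on all of $\T_\ell$. In this proof the constants may depend on the parameters.

\underline{Step 1}. (contraction) Let $\ell$ be a marking step, and let $Y$ be the left side of \eqref{eq:exact} for $\T_\ell$. Then $Y\leq\delta(\eta_\ell+Y)+\delta\eta_\ell$. Hence
\begin{equation}\label{eq:close}
Y\leq\tfrac\vartheta4\eta_\ell,\qquad\tfrac12\eta_\ell\leq\sigma_\ell\leq2\eta_\ell,\qquad\epsilon_\ell\leq3\eta_\ell .
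\end{equation}
Let $\ell'>\ell$. We apply Theorem \ref{thm:sat} to the elements of $\T_{\ell'}$ that lie in marked elements, and \eqref{eq:mono} to the others. With \eqref{eq:mark} and \eqref{eq:close}, this gives
\begin{equation}\label{eq:contr}
\sigma_{\ell'}\leq\delta\sigma_\ell+C_\delta\osc_\ell+C_1\sigma(\T_\ell\setminus\mathcal{M}_\ell)\leq\bigl(3\delta+\tfrac54C_1\vartheta\bigr)\eta_\ell\leq\tfrac12\sigma_\ell .
\end{equation}
At a data step, entered with counter $n$, the mesh $\T_\ell$ refines $\mathcal{D}_n$. So \eqref{eq:rel} and \eqref{eq:mono} give
\begin{equation}\label{eq:datastep}
\epsilon_\ell\lesssim\osc_\ell\lesssim\osc(\mathcal{D}_n).
\end{equation}
Choosing constants for $\theta,\varphi,\upsilon$ shows that $\osc\to0$ under uniform refinement, and hence $\osc(\mathcal{D}_n)\to0$. One of the two kinds of steps occurs infinitely often. By \eqref{eq:close}--\eqref{eq:datastep}, a subsequence of $\epsilon_\ell$ tends to zero. By \eqref{eq:mono} so does the whole sequence, and \eqref{eq:rel} gives $\E(\hT_\ell)\to0$.

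\underline{Step 2}. (cost of the data steps) Fix $\T_*\in\mathbb{T}$, and note that $\epsilon(\T_*)>0$. For a large constant $\Lambda$, let $L$ be the first index with $\epsilon_L\leq\Lambda\epsilon(\T_*)$. Consider a data step $\ell<L$, entered with counter $n$. If $2^n\#\T_0\geq\#\T_*$, then \eqref{eq:datastep} gives $\epsilon_\ell\lesssim\osc(\T_*)$, which is impossible for large $\Lambda$. So the meshes $\mathcal{D}_{n+1}$ used before step $L$ have at most $4\#\T_*$ elements in total.

\underline{Step 3}. (cost of the marking steps) Let $\ell_1<\dots<\ell_P$ be the marking steps before $L$. Let $\mathcal{R}$ be the set of all descendants of $\T_0$, including its own elements, that strictly contain an element of $\T_*$. Then $\#\mathcal{R}=\#\T_*-\#\T_0$. Each element of $\T_{\ell_i}\setminus\mathcal{R}$ lies in an element of $\T_*$. By \eqref{eq:mono} and \eqref{eq:close}, for large $\Lambda$,
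\[
\sigma(\T_{\ell_i}\setminus\mathcal{R})\leq C_1\epsilon(\T_*)\leq3C_1\Lambda^{-1}\eta_{\ell_i}\leq\tfrac\vartheta4\eta_{\ell_i}.
\]
Fix $J\in\mathbb{N}$ with $2^{1-J}\leq\vartheta/4$. If $i+J\leq P$, then \eqref{eq:contr} gives
\[
\sigma(\T_{\ell_i}\cap\T_{\ell_{i+J}})\leq\sigma_{\ell_{i+J}}\leq2^{-J}\sigma_{\ell_i}\leq\tfrac\vartheta4\eta_{\ell_i}.
\]
These two bounds and \eqref{eq:close} show that $\mathcal{R}\cap(\T_{\ell_i}\setminus\T_{\ell_{i+J}})$ satisfies \eqref{eq:mark} at step $\ell_i$. Its cardinality is therefore at least $\#\mathcal{M}_{\ell_i}$. A given simplex belongs to $\T_{\ell_i}\setminus\T_{\ell_{i+J}}$ for at most $J$ values of $i$. For the last $J$ values of $i$, the set $\mathcal{R}\cap\T_{\ell_i}$ satisfies \eqref{eq:mark}. Altogether,
\[
\sum_{i=1}^P\#\mathcal{M}_{\ell_i}\leq2J\,\#\mathcal{R}\leq2J\,\#\T_* .
\]

\underline{Step 4}. (conclusion) A marking step can be realized by at most $2^m\#\mathcal{M}_\ell$ refinement operations, and an overlay with $\mathcal{D}_n$ by at most $\#\mathcal{D}_n$. Thus \ref{R2} gives $\#\T_L\lesssim\#\T_*$. If $C_{\rm opt}$ is large and $C_{\rm opt}\#\T_*\leq\#\hT_\ell$, then Lemma \ref{lem:graded} implies $\#\T_\ell>\#\T_L$, so $\ell>L$. By \eqref{eq:rel}, \eqref{eq:mono}, and Theorem \ref{thm:cea},
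\[
\E(\hT_\ell)\lesssim\epsilon_\ell\lesssim\epsilon_L\leq\Lambda\epsilon(\T_*)\lesssim\E_{\rm best}(\T_*).\qedhere
\]
\end{proof}

\subsection{Convergence rates}
In this subsection $d=2$ and $y_\Omega,f\in C^\infty(\overline\Omega)$. Constants may now depend on the data, the solution, and the exponents. Let $\bar g:=-\Delta y_\Omega-f$ and
\begin{equation}\label{eq:Gamma}
\Gamma:=\partial\Omega\ \cup\ \partial\{\bar p\neq0\}\ \cup\ \partial\{a\leq\bar g\leq b\}.
\end{equation}
The second set is the switching set, including the junctions with singular arcs. The third depends only on the data. Let $\mathfrak{d}\in[1,2]$ be such that
\begin{equation}\label{eq:box}
|\{x\in\Omega:\dist(x,\Gamma)<t\}|\lesssim t^{2-\mathfrak{d}}\qquad\forall t\in(0,1).
\end{equation}
This always holds for $\mathfrak{d}=2$, and it holds for every $\mathfrak{d}$ above the upper box dimension of $\Gamma$.

\begin{theorem}[convergence rates]\label{thm:rates}
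Let $d=2$, $k\geq3$, and $y_\Omega,f\in C^\infty(\overline\Omega)$, and assume \eqref{eq:box}. With the parameters of Theorem \ref{thm:opt},
\[
\E(\hT_\ell)\lesssim(\#\hT_\ell)^{-s}\qquad\text{for every}\quad0<s<\min\Bigl\{\frac{k-1}2,\ \frac{6-\mathfrak{d}}{2\mathfrak{d}}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Set $1/\lambda:=s+\frac12$, so that $\lambda>\max\{\mathfrak{d}/3,2/k\}$.

\underline{Step 1}. (reduction) It suffices to show that $\sum_T\epsilon(T)^\lambda<\infty$, where $T$ runs over all descendants of $\T_0$. Indeed, for $t\in(0,1)$ we then refine elements with $\epsilon(T)>t$ until none is left. By \ref{R2}, the resulting mesh $\T_*$ satisfies $\#\T_*\lesssim t^{-\lambda}$, and so $\epsilon(\T_*)\lesssim t^{1-\lambda/2}=t^{\lambda s}$. The proof of Theorem \ref{thm:opt} bounds $\E(\hT_\ell)$ by a multiple of $\epsilon(\T_*)$ whenever $C_{\rm opt}\#\T_*\leq\#\hT_\ell$, which gives the assertion.

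We have $\Delta^2\bar p=\bar u-\bar g$. Write $\bar p=p_1+p_2$, where $p_1$ is the convolution of $(\bar u-\bar g)\mathbf 1_\Omega$ with the fundamental solution of $\Delta^2$. Then $p_2$ is biharmonic in $\Omega$. Let $\sigma_i(T)$ be defined as $\sigma(T)$, with $p_i$ in place of $\bar p$. Fix a small $\nu>0$, and write $h=h_T$.

\underline{Step 2}. (the set $\Gamma$) By the Calder\'on--Zygmund estimate, $p_1\in W^{4,2/\nu}(\Omega)$. Hence $\|D^4p_1\|_{B\cap\Omega}\lesssim\rho^{1-\nu}$ for balls $B$ of radius $\rho$. Let $\varrho:=h+\dist(T,\Gamma)$. We claim that
\begin{equation}\label{eq:s1}
\sigma_1(T)+\osc(T)\lesssim h^{3-\nu}(\varrho/h)^{3-k}.
\end{equation}
If $\varrho\lesssim h$, this follows from $\sigma_1(T)\lesssim h^2\|D^4p_1\|_{T^*}$ and $\osc(T)\lesssim h^3$. Otherwise $T^*$ lies in the concentric half of a ball of radius $\simeq\varrho$ that avoids $\Gamma$. On this ball, each of $\bar u$ and $\Pi\bar g$ coincides with one of $a$, $b$, $\bar g$. Taylor expansion gives $\osc(T)\lesssim h^{k+2}$. Interior estimates for $\Delta^2$, applied to $D^4p_1$, give $|D^{k+1}p_1|\lesssim\varrho^{3-k-\nu}$ on $T^*$. Thus $\sigma_1(T)\lesssim h^k\varrho^{3-k-\nu}$, which proves \eqref{eq:s1}.

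By \eqref{eq:box}, there are $O(\varrho^{2-\mathfrak{d}}h^{-2})$ elements with given dyadic values of $h$ and $\varrho$. Summing the $\lambda$th power of \eqref{eq:s1} over $h\lesssim\varrho\lesssim1$ gives at most
\[
C(1+|\log h|)\bigl(h^{(3-\nu)\lambda-\mathfrak{d}}+h^{(k-\nu)\lambda-2}\bigr).
\]
For small $\nu$, this is summable over dyadic $h$.

\underline{Step 3}. (the boundary) By \eqref{eq:reg}, $\bar p\in H^{2+s_0}(\Omega)\subset C^{1,s_0}(\overline\Omega)$. Its gradient vanishes at the corners of $\Omega$. So $|\bar p|\lesssim R^{1+s_0}$ on the part $\Omega_R$ of $\Omega$ whose distance to the corners is $\simeq R$. Since $\bar y$ and $\bar u+f$ are bounded, scaled local estimates up to a flat boundary \cite[Chapter 9]{GT}, applied first to $\bar y$ and then to $\bar p$, give $\|D^4\bar p\|_{L^{2/\nu}(\Omega_R)}\lesssim R^{s_0-3+\nu}$. The same bound then holds for $p_2$.

Now let $R$ be $h$ plus the distance from $T$ to the corners, and let $\varrho':=h+\dist(T,\partial\Omega)$. The argument for \eqref{eq:s1} gives
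\[
\sigma_2(T)\lesssim R^{s_0}(h/R)^{3-\nu}(\varrho'/h)^{3-k}.
\]
For $R\lesssim h$, this bound follows instead from $p_2\in H^{2+s_0}(\Omega)$. There are $O(R\varrho'h^{-2})$ elements with given dyadic values of $h\lesssim\varrho'\lesssim R$. The summation of Step 2, with $\mathfrak{d}=1$ and with $h/R$ in place of $h$, gives $O(R^{s_0\lambda})$ for each dyadic $R$. This is summable.
\end{proof}

Finally, the exponent $5/2$, obtained for $\mathfrak{d}=1$ and $k\geq6$, is a barrier for the approximation of the state alone.

\begin{proposition}[sharpness]\label{prop:lower}
Let $d=2$ and $f\in C(\overline\Omega)$. Suppose that there is a $C^1$-arc in $\Omega$, not a straight segment, near which $\bar u=a$ on one side and $\bar u=b$ on the other. Then $\|\bar y-v\|\gtrsim(\#\T)^{-5/2}$ for every $\T\in\mathbb{T}$ and every piecewise polynomial $v$ of degree at most $k$ on $\T$.
\end{proposition}
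\begin{proof}
Newest vertex bisection produces only finitely many edge directions. Choose a compact subarc $\Sigma$, away from the endpoints, whose tangents avoid them. Let $T$ meet $\Sigma$, and let $\rho_T:=\min\{h_T,h_0\}$ with a small fixed $h_0$. The set $T^*$ contains a piece of the arc of length $\simeq\rho_T$ that is uniformly transversal to the boundedly many edges in $\N_T$. Hence there is a ball $B\subset T^*$ of radius $\simeq\rho_T$, centered on the arc, that lies in a single element.

Rescale $B$ to the unit ball. For small $h_0$, the function $\bar u+f$ is then close in $L^2$ to a constant plus a step function of height $b-a$ across a diameter. The latter has positive distance from $\Pk$ in $H^{-2}$. Therefore
\[
\|\bar y-v\|_B\gtrsim\|\bar u+f+\Delta v\|_{H^{-2}(B)}\gtrsim\rho_T^3 .
\]
The elements that meet $\Sigma$ cover it, so $\sum\rho_T\gtrsim1$. Bounded overlap and H\"older's inequality give $\|\bar y-v\|^2\gtrsim\sum\rho_T^6\gtrsim(\#\T)^{-5}$.
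\end{proof}

\end{document}
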